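# A Sharp Follow-up Threshold for the Intercept in Accelerated Failure Time Models with Skew-Normal Scale Mixture Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction with the accelerated failure time (AFT) model requires the intercept, which depends on a part of the error distribution that a study of limited duration never observes. Skew-normal scale mixture errors with an unspecified latent distribution have been proposed as a remedy. We determine exactly when the remedy works. If follow-up passes the error quantile of level $1/2-\arctan(\lambda)/\pi$, where $\lambda$ is the slant, the local minimax rate for the intercept is $n^{-1/2}$ at every non-normal error distribution. At the normal distribution it is $n^{-1/2+1/(3q)}$ under a bound on the $q$th moment. If follow-up does not pass that quantile, no estimator is locally uniformly consistent. One estimator attains both rates and recovers the survival function beyond follow-up at rate $n^{-1/2}$, up to logarithms. A one-step version is asymptotically normal at non-normal error distributions. The main tool is an exact identity between the two tails of the error that does not involve the latent distribution.

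## 1 Introduction

The accelerated failure time (AFT) model is a linear regression for the logarithm of a censored failure time. Its slopes can be estimated at rate $n^{-1/2}$ with no model for the error (Tsiatis, 1990; Ying, 1993). Prediction also needs the intercept, which is the mean of the residual distribution. When a study has finite duration and bounded covariates, the right tail of this distribution is never observed, and the intercept is not identified without further assumptions.

Two semiparametric solutions are well established. Ding and Nan (2015) proved that the mean of the residual Kaplan–Meier estimator is consistent when a covariate has unbounded support, and they left its limit distribution open. Powell (1986) obtained root-$n$ estimators for symmetric errors and a fixed censoring point, by matching the censored tail with its mirror image. Neither result covers bounded covariates with skewed errors.

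Mixture models offer a third approach. Seo and Kang (2023) used nonparametric Gaussian scale mixtures for the error. Oh, Lee, Kang and Seo (2024) replaced them by semiparametric skew-normal scale mixtures (SSNSM), with direct estimation of the intercept as a main motivation. Their theorems concern identifiability from the uncensored distribution and consistency of the maximum likelihood estimator (MLE) when the scale is bounded below. Oh and McLachlan (2026) give results of the same kind for a related model. These results do not say how long follow-up must be, or how accurately the intercept can be estimated. Since the missing tail is determined by analytic continuation, one might expect very slow rates.

In this paper, we show that there is a sharp threshold, and we find the local minimax rate on both sides of it. Beyond the threshold the rate is parametric, although the location, slant and latent distribution are all unknown. With slant $\lambda=3$, for example, it is enough to observe the lowest 11% of the error distribution. The only exception is the normal distribution, where the rate over errors of bounded variance is $n^{-1/3}$. In the parametric skew-normal family, the singularity at the normal is known to slow the slant to $n^{-1/6}$ while leaving the mean unaffected (Azzalini, 1985; Chiogna, 2005; Hallin and Ley, 2014). Here it slows the mean as well.

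Section 2 describes the sampling scheme, and Section 3 gives the identity between the tails. Section 4 contains the main theorems and the estimators, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Accelerated failure time models

### 2.1 Limited follow-up

Let
$$\log T=X^\top\beta+W,\qquad \beta_0=E(W).\tag{1}$$
We observe $n$ independent copies of $O=(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. The variable $W$ is independent of $(X,C)$, whose law is fixed and unknown. Write $f$, $F$ and $S$ for the density, distribution function and survival function of $W$. On the residual scale, $W$ is censored by $C_\beta=\log C-X^\top\beta$.

For a fixed horizon $t$, put
$$J(x)=\int_{-\infty}^xF(y)\,dy,\qquad d(F,F')=\sup_{x\le t}|J(x)-J'(x)|.$$
Primes on $F,S,J$ and on parameters always refer to a second distribution. The distance $d$ uses nothing beyond $t$.

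### 2.2 Semiparametric approaches

Let $e_i(\beta)=\log Y_i-X_i^\top\beta$. The Gehan estimator $\hat\beta$ minimizes the convex function (Jin et al., 2003)
$$\mathcal L_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}\delta_i\{e_j(\beta)-e_i(\beta)\}_+.$$
Let $\hat F_\beta$ be the Kaplan–Meier estimator based on $(e_i(\beta),\delta_i)$, with failures placed first in ties and any unassigned mass placed at $+\infty$. Write $\hat F=\hat F_{\hat\beta}$, and let $\hat J$ be its integral.

## 3 Semiparametric skew-normal scale mixtures

In the SSNSM model (Branco and Dey, 2001; Oh et al., 2024), $W=b+\sigma Z$. Here $Z$ is skew-normal with slant $\lambda$, and $\sigma$ is independent of $Z$ with an unknown law $Q$ on $(0,\infty)$. Thus
$$f(x)=\int\frac2\sigma\,\phi\Big(\frac{x-b}\sigma\Big)\Phi\Big(\lambda\frac{x-b}\sigma\Big)\,dQ(\sigma).\tag{2}$$

We often replace $\lambda$ by the angle $a=\pi/2-\arctan\lambda\in(0,\pi)$. The variable $Z$ has the law of $|N_1|\cos a+N_2\sin a$, for independent standard normal $N_1,N_2$ (Henze, 1986). Polar coordinates give
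$$W=b+\rho\sin\Theta,\qquad\rho=\sigma R,$$
where $R$ is standard Rayleigh, $\Theta$ is uniform on $(-a,\pi-a)$, and $\sigma,R,\Theta$ are independent. Define
$$H(x)=P(\rho>x)=\int e^{-x^2/(2\sigma^2)}dQ(\sigma),\qquad \mathcal A_ag(x)=\frac1\pi\int_0^ag(x/\sin\theta)\,d\theta .$$
Then
$$F(b-x)=\mathcal A_aH(x),\qquad S(b+x)=\mathcal A_{\pi-a}H(x)\qquad(x>0).\tag{3}$$
For degenerate $Q$, these are forms of the integrals of Owen (1956) and Craig (1991). Both functions in (3) are holomorphic and bounded by one in $|\arg x|<\pi/4$. Also $J(b)=E\rho\,(1-\cos a)/\pi$, and
$$F(b)=\frac a\pi,\qquad\beta_0=b+\kappa(a)J(b),\qquad\kappa(a)=\frac{2\cos a}{1-\cos a}.\tag{4}$$

By (4), the left tail gives the intercept once $(b,a)$ is known. To find $(b,a)$, we eliminate $H$ from (3). Let $\mathcal V$ be the set of compactly supported $v\in C^6[0,\infty)$ that are constant near zero. Put
$$\check v(s)=\int_0^\infty v(x)x^{-s}dx,\qquad\mu_a(s)=\frac1\pi\int_0^a\sin^s\theta\,d\theta,\qquad m_a=\frac{\mu_{\pi-a}}{\mu_a}.$$
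Define $w_{a,v}=v$ on $[0,\infty)$, and
$$w_{a,v}(-x)=\frac1{2\pi i}\int_{\Re s=1/2}\check v(s)m_a(s)x^{s-1}ds\quad(x>0),\qquad\psi_{a,v}(x)=\int_0^xw_{a,v}.\tag{5}$$
Below, $K$ and $c$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $v\in\mathcal V$.*

*(i) $E\psi_{a,v}(W-b)=0$ for every $Q$.*

*(ii) For $i\le1$, $j\le2$ and $x\ne0$,*
$$|\partial_x^i\partial_a^jw_{a,v}(x)|\le K\|v\|_{C^6}(1+|x|)^{-3/2}.$$
*The constant is uniform when $a$ and the support of $v'$ stay in compact subsets of $(0,\pi)$ and $(0,\infty)$. If $v(0)=0$, these derivatives are continuous across $x=0$.*

*(iii) $w_{\pi/2,v}(x)=v(|x|)$.*

*Proof.* See Appendix A. ∎

The support of $v$ may be arbitrarily short, so the equations in (i) need follow-up only slightly beyond $b$. When $\lambda=0$, they reduce to the symmetry used by Powell (1986).

## 4 AFT with SSNSM errors under limited follow-up

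### 4.1 The follow-up threshold

Write $\vartheta=(b,\lambda,Q,\beta)$. Fix $q\ge2$, a point $\vartheta_*$, and a finite $M>\int\sigma^qdQ_*$. Let $\mathcal N_r$ consist of all $\vartheta$ such that
$$\int\sigma^qdQ\le M,\qquad|b-b_*|+|\lambda-\lambda_*|+|\beta-\beta_*|+d_L(Q,Q_*)<r,$$
where $d_L$ is the Lévy distance. There is no lower bound on $\sigma$, so skew-$t$ errors with more than $q$ degrees of freedom are included. We call $\vartheta_*$ *normal* if $\lambda_*=0$ and $Q_*$ is degenerate.

Our first result is a quantitative form of identifiability from the observable part of $F$.

**Theorem 1.** *Let $t>b_*$, and let $\mathcal D\subset(-\infty,t)\times\mathbb R$ be compact with $(b_*,\lambda_*)$ in its interior. There are $r,d_0,K>0$ with the following property. Let $\vartheta\in\mathcal N_r$, and let $F'$ be any SSNSM distribution with finite mean, $(b',\lambda')\in\mathcal D$ and $d=d(F,F')\le d_0$.*

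*(a) If $\vartheta_*$ is not normal, then $|b-b'|+|\lambda-\lambda'|+|\beta_0-\beta_0'|\le Kd$.*

*(b) If $\vartheta_*$ is normal, then $|b-b'|+|\lambda-\lambda'|\le Kd^{1/3}$ and $|\beta_0-\beta_0'|\le Kd^{1-2/(3q)}$.*

*(c) In both cases, $\sup_{x\ge t}|S(x)-S'(x)|\le Kd\log^{28}(1/d)$.*

*Proof.* See Appendix B. ∎

Let $\tau$ be the essential supremum of $C_{\beta_*}$, that is, the end of follow-up on the residual scale. We use two conditions.

- **(C1)** $X$ is bounded with nonsingular covariance matrix, and $\tau<\infty$.
- **(C2)** On some open interval containing $b_*$, the variable $C_\beta$ has a density that is bounded uniformly for $\beta$ near $\beta_*$.

Condition (C2) holds if $\log C$ has a bounded conditional density given $X$. Censoring may depend on the covariates. Define the local minimax error
$$\mathcal E_n=\inf\Big\{\varepsilon:\text{ some estimator satisfies }\sup_{\vartheta\in\mathcal N_r}P_\vartheta(|\hat\beta_0-\beta_0|>\varepsilon)\le\tfrac14\Big\}.$$

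**Theorem 2.** *Assume (C1), and assume (C2) if $\tau>b_*$. For every sufficiently small $r>0$, as $n\to\infty$,*
$$\mathcal E_n\asymp\begin{cases}n^{-1/2}&\text{if }\tau>b_*\text{ and }\vartheta_*\text{ is not normal},\\ n^{-1/2+1/(3q)}&\text{if }\tau>b_*\text{ and }\vartheta_*\text{ is normal},\\ 1&\text{if }\tau\le b_*.\end{cases}$$
*If $Q_*$ and all $Q$ are required to be supported in $[\ell,\infty)$ for some $\ell>0$, the first case is unchanged, and $\sqrt n\,\mathcal E_n\to\infty$ in the third.*

*Proof.* See Appendix C. ∎

**Remark 1.** By (4), $\tau>b_*$ is equivalent to $F_*(\tau)>1/2-\arctan(\lambda_*)/\pi$. The last assertion shows that the threshold for root-$n$ estimation is the same under the lower bound on the scale assumed by Oh et al. (2024).

### 4.2 Estimation

Choose $t\in(b_*,\tau)$ and a set $\mathcal D$ as in Theorem 1.

**Algorithm 1.**

- *Step 1.* Compute $\hat\beta$ and $\hat F$.
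- *Step 2.* Minimize $d(\hat F,F')$, to within $1/n$, over $(b',\lambda')\in\mathcal D$ and finitely supported $Q'$.
- *Step 3.* Let $\hat b,\hat\lambda,\hat\beta_0$ and $\hat S$ be the location, slant, mean and survival function of the fitted distribution.

For fixed $(b',\lambda')$, Step 2 is convex in $Q'$. The algorithm does not use $q$ or $M$, and it does not need to know whether the error is normal.

**Theorem 3.** *Assume (C1), (C2) and $b_*<t<\tau$. For small $r$, uniformly over $\mathcal N_r$,*
$$|\hat\beta-\beta|+d(\hat F,F)=O_P(n^{-1/2}),\qquad\sup_{x\ge t}|\hat S(x)-S(x)|=O_P(n^{-1/2}\log^{28}n).$$
*If $\vartheta_*$ is not normal, the errors of $\hat\beta_0,\hat b,\hat\lambda$ are uniformly $O_P(n^{-1/2})$. If it is normal, the error of $\hat\beta_0$ is uniformly $O_P(n^{-1/2+1/(3q)})$, and those of $\hat b,\hat\lambda$ are uniformly $O_P(n^{-1/6})$.*

*Proof.* See Appendix D. ∎

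One Gauss–Newton step gives a limit distribution. Fix $\epsilon_0>0$ such that $b'+\epsilon_0<t$ on $\mathcal D$. Choose $v_1,v_2,\ldots\in C_c^\infty(\epsilon_0/2,\epsilon_0)$ with dense span in $L^2(\epsilon_0/2,\epsilon_0)$ and $\sum_j\|v_j\|_{C^6}<\infty$. Define
$$\Psi(b',a';F)=\Big(\int\psi_{a',v_j}(x-b')\,dF(x)\Big)_{j\ge1}\in\ell^2,\tag{6}$$
and let $\dot\Psi$ be its derivative in $(b',a')$.

**Algorithm 2.**

- *Step 1.* Set $(\tilde b,\tilde a)^\top=(\hat b,\hat a)^\top-(\dot\Psi^\top\dot\Psi)^{-1}\dot\Psi^\top\Psi$, with $\Psi$ and $\dot\Psi$ evaluated at $(\hat b,\hat a;\hat F)$.
- *Step 2.* Set $\tilde\lambda=\cot\tilde a$ and $\tilde\beta_0=\tilde b+\kappa(\tilde a)\hat J(\tilde b)$.

**Theorem 4.** *In addition to the conditions of Theorem 3, suppose that $\vartheta_*$ is not normal, that $\int\sigma^{-1}dQ_*<\infty$, and that $C_{\beta_*}$ has a continuous distribution function. Under $\vartheta=\vartheta_*$, Algorithm 2 is well defined with probability tending to one, and*
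$$\sqrt n\,(\tilde\beta_0-\beta_0,\ \hat\beta-\beta,\ \tilde b-b,\ \tilde\lambda-\lambda)$$
*converges in distribution to a centered normal vector.*

*Proof.* See Appendix E. ∎

## 5 Discussion

The SSNSM assumption ties the two tails of the error together through the location and slant alone. Follow-up beyond the location determines these two numbers stably, and the observed left tail then supplies the missing right tail. With shorter follow-up, a change of slant can be hidden by a change of the latent distribution. The loss at the normal distribution comes from nearby errors with a small slant and rare large outliers.

The results have several limits. The choice of $\mathcal D$ expresses the assumption $b<t$, which we do not test. Like any extrapolation, the estimates depend on the model being correct. We do not claim that Algorithm 2 is efficient or that the MLE attains the rates of Theorem 2. The power of the logarithm has not been optimized, and finite-sample performance is not studied here.

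## Appendix A: Proof of Lemma 1

We first bound $\mu_a$ from below by the classical Eneström–Kakeya argument. Let $y_a=\max_{0\le\theta\le a}\sin\theta$. The substitution $y=\sin\theta$ gives
$$\pi\mu_a(s)=\int_0^{y_a}y^sk(y)\,dy,\qquad k(y)=\frac{1+1\{y>\sin a\}}{\sqrt{1-y^2}}.$$
The function $k$ is nondecreasing and $k(0)=1$. For $\Re s>-1$, Fubini's theorem yields
$$\pi(s+1)\mu_a(s)=y_a^{s+1}\Big[1+\int_{(0,y_a)}\{1-(y/y_a)^{s+1}\}\,dk(y)\Big].$$
The bracket has real part at least one. Hence
$$|\mu_a(s)|\ge\frac{(\sin a)^{\Re s+1}}{\pi|s+1|}.\tag{7}$$
Thus $m_a$ is holomorphic in $\Re s>-1$. Since $\partial_a\mu_a(s)=\sin^s(a)/\pi$, we have $|\partial_a^jm_a(s)|\le K(1+|s|)^{j+1}$ for $-1/2\le\Re s\le3$.

Integration by parts gives $\check v(s)=(s-1)^{-1}\int v'(x)x^{1-s}dx$. So $\check v$ is meromorphic, and its only possible pole is at $1$, with residue $-v(0)$. Five further integrations give $|\check v(s)|\le K\|v\|_{C^6}(1+|s|)^{-6}$ in the strip, away from $1$.

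For $x\ge1$, move the contour in (5) to $\Re s=-1/2$. For $x<1$, move it to $\Re s=3$, which adds the constant $m_a(1)v(0)$. Differentiating under the integral proves (ii). Part (iii) is Mellin inversion, since $m_{\pi/2}=1$.

Write $\mathcal Mg(s)=\int_0^\infty x^{s-1}g(x)\,dx$. Then $\mathcal M\mathcal A_ag=\mu_a\mathcal Mg$. For degenerate $Q$, (3) and Fubini's theorem give
$$\int_0^\infty w_{a,v}(-x)F(b-x)\,dx=\frac1{2\pi i}\int_{\Re s=1/2}\check v\,\mu_{\pi-a}\,\mathcal MH\,ds=\int_0^\infty v(x)S(b+x)\,dx.$$
The right side minus the left side is $E\psi_{a,v}(W-b)$. Since $\psi_{a,v}$ is bounded, integration over $\sigma$ proves (i). ∎

## Appendix B: Proof of Theorem 1

It suffices to prove the bounds eventually along any sequence with $r\to0$ and $d\to0$, allowing $K$ to depend on the sequence. We suppress the index.

**Step 1. Convergence of $(b',a')$.** By uniform integrability, $J\to J_*$ pointwise. Hence $J'\to J_*$ on $(-\infty,t]$, and by convexity $F'\to F_*$ on $(-\infty,t)$. As $J'(b')$ is bounded, so is $\int\sigma\,dQ'$. Consider a subsequential limit $(b_1,a_1,Q_1)$ of $(b',a',Q')$, where $Q_1$ is a probability measure on $[0,\infty)$.

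The limiting distribution agrees with $F_*$ on $(-\infty,t)$. Both are analytic on $(\max(b_1,b_*),\infty)$, and $\max(b_1,b_*)<t$, so they agree everywhere. Because $|Z|$ is half-normal, every SSNSM representation satisfies
$$E\cos\{y(W-b)\}=\int e^{-y^2\sigma^2/2}dQ>0 .$$
If $b_1\ne b_*$, the choice $y=\pi/(b_1-b_*)$ gives opposite signs for the two representations. Therefore $b_1=b_*$. Continuity of $F_*$ gives $Q_1\{0\}=0$, and then (4) gives $a_1=a_*$. Thus $(b',a')\to(b_*,a_*)$.

Call a Lipschitz function $\psi$ *balanced* if $E\psi(\sigma Z')=0$ for every fixed $\sigma>0$, where $Z'$ has slant $\lambda'$. For its derivative $w$, write $I_w=E\psi(W-b')$. If $w=w_{a',v}$ with $v$ supported in $[0,\epsilon_0]$, Lemma 1 and two integrations by parts give
$$|I_w|=\Big|\int\psi(x-b')\,d(F-F')\Big|=\Big|\int(J-J')(b'+x)\,dw(x)\Big|\le K\|v\|_{C^6}\,d.\tag{8}$$
Steps 2 and 3 will show that every balanced function satisfies
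$$|I_w|\le K(\|w\|_\infty+\|w\|_1)\,d.\tag{9}$$
By (4), the function $x\mapsto x-\kappa(a')\max(-x,0)$ is balanced. Let $w_0$ be its derivative. Then $I_{w_0}=\beta_0-b'-\kappa(a')J(b')$, so
$$|\beta_0-\beta_0'|\le|I_{w_0}|+Kd.\tag{10}$$

**Step 2. The non-normal case.** By Lemma 1, $\Psi$ has derivatives up to order two in $(b',a')$ that are bounded uniformly in $F$. Also, $\dot\Psi$ is jointly continuous when $F$ carries the weak topology. We claim that $\dot\Psi(b_*,a_*;F_*)$ is injective.

To prove this, drop the stars and take $b=0$. Suppose that $\dot\Psi(\alpha,\gamma)^\top=0$ with $(\alpha,\gamma)\ne0$. By (3), $\partial_aF(x)=H(|x|/\sin a)/\pi$. For $x>0$, put
$$f_\pm(x)=f(\pm x),\qquad g_\pm(x)=\pm\Big\{\alpha f_\pm(x)-\frac\gamma\pi H(x/\sin a)\Big\}.$$
Differentiating Lemma 1(i) in $a$ shows that the $j$th coordinate of $\dot\Psi(\alpha,\gamma)^\top$ is
$$\int w_{a,v_j}(\gamma\,\partial_aF-\alpha f)=\frac1{2\pi i}\int_{\Re s=1}\check v_j\,(m_a\mathcal Mg_--\mathcal Mg_+)\,ds=\int v_j\,\Xi,$$
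where $\Xi$ is the inverse Mellin transform of $m_a\mathcal Mg_--\mathcal Mg_+$ on $\Re s=1$. The transforms involved are
$$\mathcal MH(s)=\frac{E\rho^s}s,\qquad\mathcal Mf_-(s)=\mu_a(s-1)E\rho^{s-1},\qquad\mathcal Mf_+(s)=\mu_{\pi-a}(s-1)E\rho^{s-1}.$$
Since $E\rho^s=2^{s/2}\Gamma(1+s/2)E\sigma^s$, they decay exponentially on that line. Hence $\Xi$ is real analytic on $(0,\infty)$. It vanishes on $(\epsilon_0/2,\epsilon_0)$, and therefore everywhere. Thus $\mu_{\pi-a}\mathcal Mg_-=\mu_a\mathcal Mg_+$.

If $a=\pi/2$, then $g_-=g_+=-g_-$, so $\alpha f_+=\gamma H/\pi$. Uniqueness of Laplace transforms makes $\sigma^{-1}dQ$ proportional to $dQ$. Then $Q$ is degenerate, which is excluded.

If $a\ne\pi/2$, uniqueness of Mellin transforms gives
$$\alpha(\mathcal A_af_++\mathcal A_{\pi-a}f_-)=\frac\gamma\pi\mathcal A_\pi\{H(\cdot/\sin a)\}.$$
The functions here are positive, so $\alpha\gamma>0$. By Tonelli's theorem, for every real $s\ge1$,
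$$\{\mu_a(s)\mu_{\pi-a}(s-1)+\mu_{\pi-a}(s)\mu_a(s-1)\}\,E\rho^{s-1}=\frac{\gamma\sin^sa}{\alpha\pi s}\,\mu_\pi(s)\,E\rho^s,$$
with infinite values allowed. This identity is symmetric in $a$ and $\pi-a$, so assume $a<\pi/2$. Then
$$\mu_a(s)\le\mu_a(s-1)\le\frac{\sin^sa}{\pi s\cos a},\qquad\mu_{\pi-a}(s)\le\mu_{\pi-a}(s-1)\le\mu_\pi(s-1)\le2\mu_\pi(s).$$
It follows that $E\rho^s\le KE\rho^{s-1}$ for all $s\ge1$. By induction $E\rho^j\le K^j$, so $\rho\le K$ almost surely. This is impossible for $\rho=\sigma R$, and the claim is proved.

Return to the sequence. Since $\Psi(b,a;F)=0$, the claim, Step 1 and (8) give
$$|b-b'|+|a-a'|\le K\|\Psi(b',a';F)\|\le Kd.$$
Compare $W-b'$ with $\rho\sin(\Theta+a-a')$, which has location zero and slant $\lambda'$. For every balanced function, this gives
$$|I_w|\le\|w\|_\infty(|b-b'|+|a-a'|E\rho)\le K\|w\|_\infty d.$$
This proves (9), and with (10) it proves (a).

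**Step 3. The normal case.** After an affine change, $b_*=0$ and $Q_*$ is the unit mass at $1$. We use the centering of Azzalini (1985). Let $u=EZ/\mathrm{sd}(Z)$, which is a smooth local coordinate for $\lambda$ near zero. Let $\xi_u=Z/\mathrm{sd}(Z)-u$, with density $g_u$. Then
$$W=b+\omega(u+\xi_u),\qquad\omega=\sigma\,\mathrm{sd}(Z).$$
Here $\omega\to1$ in distribution and $E\omega^q$ is bounded.

The function $g_u(z)$ is smooth, and each of its derivatives is $O(e^{-z^2/3})$ for small $u$. For $j\ge3$, the $j$th cumulant of $\xi_u$ is $u^j$ times that of $|N_1|/E|N_1|$. So its characteristic function is $e^{-y^2/2}\{1+c_0(iuy)^3+O(u^4)\}$, where $c_0=(4-\pi)/12>0$. This identifies the first three derivatives of $g_u$ at $u=0$, and Taylor's theorem gives
$$|\partial_ug_u(z)+3c_0u^2\phi'''(z)|\le K|u|^3e^{-z^2/3}.\tag{11}$$

Put $\Delta=u-u'$ and $\Delta_3=u^3-u'^3$. By (11),
$$(g_u-g_{u'})/\Delta_3=-c_0\phi'''+o(1)e^{-z^2/3}.$$
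We define this quotient to be $-c_0\phi'''$ if $u=u'$. A balanced $\psi$ satisfies $E\psi\{\omega(u'+\xi_{u'})\}=0$. Adding and subtracting $E\psi\{\omega(u'+\xi_u)\}$, we obtain
$$I_w=E\{(b-b'+\omega\Delta)A_w(\omega)\}+\Delta_3EB_w(\omega),$$
where
$$A_w(\omega)=\frac1\omega\int w(x)\int_0^1g_u\Big(\frac{x-\theta(b-b')}\omega-u'-\theta\Delta\Big)d\theta\,dx,$$
$$B_w(\omega)=\int\big[\psi\{\omega(u'+z)\}-\psi(0)\big]\frac{g_u(z)-g_{u'}(z)}{\Delta_3}\,dz.$$
These formulas give
$$\omega|A_w(\omega)|+|B_w(\omega)|\le K\min(\omega\|w\|_\infty,\|w\|_1),\qquad\|A_w\|_{C^1[1/2,2]}\le K\|w\|_\infty.\tag{12}$$

Choose nonnegative, nonzero $v^{(1)},v^{(2)}\in\mathcal V$ supported in $[0,\epsilon_0]$. Require that $v^{(1)}(0)>0$ and that the support of $v^{(1)}$ lies to the left of that of $v^{(2)}$. For $w=w_{a',v^{(j)}}$, replace the subscript $w$ by $j$. Put
$$A_j^0(\omega)=\frac2\omega\int_0^\infty v^{(j)}(x)\phi(x/\omega)\,dx.$$
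By Lemma 1, $w_{a',v^{(j)}}\to v^{(j)}(|\cdot|)$ in $L^1$ and in $L^\infty$. Consequently
$$\sup_{\omega>0}(1+\omega)|A_j-A_j^0|\to0,\qquad A_j\to A_j^0\ \text{ in }C^1[1/2,2].$$
For $\omega\le1$, the first limit uses uniform continuity of $v^{(j)}(|\cdot|)$. For $\omega\ge1$, it uses uniform convergence of $g_u$ to $\phi$. In particular, $A_1(\omega)\asymp(1+\omega)^{-1}$. Furthermore,
$$EA_j(\omega)\to A_j^0(1)>0,\qquad EB_j(\omega)\to c_0\int v^{(j)}(|z|)\phi''(z)\,dz=c_0\,\partial_\omega A_j^0(1).$$

Let $\varrho=A_2^0/A_1^0$. Then $\omega^3\partial_\omega\log\varrho$ is the difference of the second moments of the densities proportional to $v^{(2)}(x)\phi(x/\omega)$ and $v^{(1)}(x)\phi(x/\omega)$. By the choice of supports, $\partial_\omega\varrho>0$ everywhere.

Define
$$\bar\omega=\frac{E\{\omega A_1(\omega)\}}{EA_1(\omega)},\qquad D=b-b'+\bar\omega\Delta,\qquad V=E\min\{(\omega-\bar\omega)^2,1\}.$$
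Then $\bar\omega\to1$, and
$$I_w=D\,EA_w+\Delta G_w+\Delta_3EB_w,\qquad G_w=E\Big[(\omega-\bar\omega)A_1(\omega)\Big\{\frac{A_w}{A_1}(\omega)-\frac{A_w}{A_1}(\bar\omega)\Big\}\Big].\tag{13}$$
Clearly $G_1=0$. The ratio $A_2/A_1$ tends to $\varrho$ uniformly on $(0,\infty)$ and in $C^1[1/2,2]$. So the integrand of $G_2$ is at least $c(\omega-\bar\omega)^2$ on $[1/2,2]$, and at least $c$ elsewhere. Thus $G_2\ge cV$. Eliminating $D$ gives
$$I_2-\frac{EA_2}{EA_1}I_1=\Delta G_2+\Delta_3\{c_0A_1^0(1)\,\partial_\omega\varrho(1)+o(1)\}.$$
The two terms on the right have the same sign, so they cannot cancel. By (8), and then by (13) for $I_1$,
$$|\Delta|V+|\Delta_3|+|D|\le Kd.\tag{14}$$
Since $|\Delta|^3\le4|\Delta_3|$, this gives $|\lambda-\lambda'|+|b-b'|\le Kd^{1/3}$.

By (12), $|G_w|\le K(\|w\|_\infty+\|w\|_1)V$. Hence (13) and (14) prove (9). For the bounded function $w_0$, (12) and Hölder's inequality give
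$$|G_{w_0}|\le KV+KE(\omega1\{\omega>2\})\le KV^{1-1/q}.$$
Therefore
$$|I_{w_0}|\le Kd+K(|\Delta|V)^{1-1/q}|\Delta|^{1/q}\le Kd^{1-2/(3q)}.$$
With (10), this proves (b).

**Step 4. The survival function.** Fix $y\ge t-b'\ge\epsilon_0$, and let $h(z)=(S-S')(b'+yz)$. Once $|b-b'|\le\epsilon_0/4$, (3) shows that $h$ is holomorphic and bounded by two in $|z-1|<1/4$.

For $v\in\mathcal V$ supported in $[7/8,9/8]$, put $w(x)=w_{a',v}(x/y)/y$. Its primitive vanishing at zero is balanced, and
$$\int vh=I_w+\int_{-\infty}^0w(x)(F-F')(b'+x)\,dx.$$
By (9) and integration by parts, $|\int vh|\le K\|v\|_{C^6}d$, uniformly in $y$.

Let $P$ be the Taylor polynomial of $h$ at $1$ of degree $N$, and let $\|\cdot\|$ be the supremum norm on $[7/8,9/8]$. Then $\|h-P\|\le2^{1-N}$. Take $v=P\zeta$, where $\zeta(z)=\{1-64(z-1)^2\}_+^7$. Markov's inequality for polynomials gives $\|v\|_{C^6}\le KN^{12}\|P\|$. It also shows that $|P|\ge\|P\|/2$ on a subinterval of length $cN^{-2}$. Thus
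$$cN^{-16}\|P\|^2\le\int P^2\zeta=\int vh+\int v(P-h)\le K\|P\|(N^{12}d+2^{-N}).$$
Taking $N=\lceil\log_2(1/d)\rceil$ gives $|h(1)|\le Kd\log^{28}(1/d)$. If $d=0$, letting $N\to\infty$ gives $h(1)=0$. This proves (c). ∎

## Appendix C: Proof of Theorem 2

The first two upper bounds follow from Theorem 3. The third holds because $\beta_0$ is bounded on $\mathcal N_r$.

For the lower bounds, fix $\beta=\beta_*$. An observation is then almost surely a function of $(X,C)$ and $W\wedge\tau$. Suppose that two parameters in $\mathcal N_r$ give laws of $W\wedge\tau$ whose squared Hellinger distance is at most $1/(5n)$. The two samples are then at total variation distance less than $1/2$, and Le Cam's two-point argument gives $\mathcal E_n\ge|\beta_0-\beta_0'|/2$.

**The non-normal case.** Choose a parameter in $\mathcal N_r$ whose $Q$ has compact support in $(0,\infty)$. Its Fisher information for location is finite. Shifting $b$ by $c/\sqrt n$ gives $\mathcal E_n\ge c/\sqrt n$. The same argument applies in the restricted class.

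**The normal case.** Normalize as in Step 3 of Appendix B, and take a small $\lambda>0$. Let $h$ be the density (2) with location zero, slant $\lambda$ and standard Rayleigh $Q$. The corresponding normal mixture is $e^{-|x|}/2$. Formula (3) with $a=\pi/2$ gives
$$2\phi(x)\Phi(-\lambda|x|)=\frac2\pi\int_0^{\pi/2}\phi(r_\theta x)\,d\theta,\qquad r_\theta=(1+\lambda^2/\sin^2\theta)^{1/2}.$$
Hence
$$k(x):=h(-|x|)=\frac1\pi\int_0^{\pi/2}e^{-r_\theta|x|}d\theta,\qquad h(x)=e^{-x}-k(x)\quad(x>0).$$
The function $k$ is a centered normal scale mixture of total mass $2a/\pi$, and its mixing measure has bounded $q$th moment.

Since $r_\theta-1\le\min(\lambda/\sin\theta,\lambda^2/\sin^2\theta)$, we have $\int_0^{\pi/2}(r_\theta-1)^{3/4}d\theta\le K\lambda$. The inequalities $1-e^{-y}\le y^{3/4}$ and $e^{-y}\le y^{-1/4}$ then show that $h$ and $k$ are uniformly within $K\lambda$ of $e^{-|x|}/2$, and that
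$$|k'(x)-k(x)|\le K\lambda|x|^{-1/4}e^{-|x|}\qquad(x<0).$$
Also $k(x)\ge ce^{-3|x|/2}$. Therefore
$$\int_{-\infty}^0(k'-k)^2/k\le K\lambda^2.\tag{15}$$

Fix a small $\epsilon>0$. Put $L=(\epsilon/\lambda^2)^{1/q}$ and $\eta=\lambda^2e^{u/L}2a/\pi=\lambda^2+O(\lambda^3)$. Consider
$$f_1(x)=(1-\lambda^2)g_u(x)+\frac{\lambda^2}Lh\Big(\frac{x+u}L\Big),\qquad f_2(x)=(1-\eta)\phi(x)+\frac{\lambda^2e^{u/L}}Lk\Big(\frac xL\Big).$$
These are SSNSM densities whose location and slant are $(-u,\lambda)$ and $(0,0)$. Their latent $q$th moments are at most $1+K\epsilon+o(1)$. So both belong to $\mathcal N_r$ for small $\epsilon$ and $\lambda$. Their means differ by
$$\lambda^2(L\cos a-u)\asymp\lambda^{3-2/q}.$$

We show that the squared Hellinger distance after truncation at $\tau$ is $O(\lambda^6)$. On $(-\infty,-1)$, it is at most the sum of the squared distances between corresponding components. The first components contribute $O(\lambda^6)$, by (11). The second components contribute
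$$\lambda^2\int_{-\infty}^{-1/L}\Big\{\sqrt{k(x+u/L)}-\sqrt{e^{u/L}k(x)}\Big\}^2dx\le K\lambda^2\frac{u^2}{L^2}\int_{-\infty}^0\frac{(k'-k)^2}k=O(\lambda^6).$$
Here we differentiated $e^{-\theta/2}\sqrt{k(x+\theta)}$ over $0\le\theta\le u/L$, and used the Cauchy–Schwarz inequality and (15).

On $[-1,\tau]$, both densities are bounded below and $|f_1-f_2|\le K\lambda^3$. The bounds obtained so far imply $|F_1(\tau)-F_2(\tau)|\le K\lambda^3$. The atoms at $\tau$ are bounded below, so they also contribute $O(\lambda^6)$. Taking $\lambda=cn^{-1/6}$ gives $\mathcal E_n\ge cn^{-1/2+1/(3q)}$.

**Short follow-up.** Suppose that $\tau\le b_*$. Choose $\vartheta\in\mathcal N_r$ with $b>\tau$ and $\int\sigma^qdQ<M$. We may require $Q$ to have a smooth positive density $p$ that is proportional to $\sigma^{-1/2}$ near zero and to $\sigma^{-q-2}$ near infinity. Then $\hat p(s)=\int\sigma^sp(\sigma)\,d\sigma$ extends meromorphically. Its only poles are simple ones at $-1/2$ and $q+1$, and it decreases faster than any power in vertical strips.

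For $a'$ slightly larger than $a$, set
$$p_1(\sigma)=\frac1{2\pi i}\int_{\Re s=0}\hat p(s)\frac{\mu_a(s)}{\mu_{a'}(s)}\sigma^{-s-1}ds.$$
By (7), $|\mu_a/\mu_{a'}-1|\le K(a'-a)(1+|s|)$ for $-3/4\le\Re s\le q+2$. Move the contour to $\Re s=-3/4$ when $\sigma\le1$, and to $\Re s=q+2$ when $\sigma>1$. The residues and remaining integrals give
$$|p_1-p|\le K(a'-a)\,p.$$
Thus $p_1$ is positive, and its total mass is $\mu_a(0)/\mu_{a'}(0)=a/a'<1$.

For $\Re s=0$, we have $E\{(b-W)^s;W<b\}=\mu_a(s)\,ER^s\,\hat p(s)$. So the mixtures defined by $(b,a,p)$ and $(b,a',p_1)$ coincide on $(-\infty,b)$. Complete $p_1$ to a probability measure by placing mass $1-a/a'$ at $\sigma=\epsilon$. For a fixed $a'$ close to $a$, the resulting parameter lies in $\mathcal N_r$ for all $\epsilon\le1$.

As $\epsilon\to0$, the two laws of $W\wedge\tau$ merge in total variation, because $b>\tau$. By (4), the difference of the intercepts tends to $\{\kappa(a)-\kappa(a')\}J(b)\ne0$. Choosing $\epsilon$ according to $n$ gives $\mathcal E_n\ge c$.

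**Short follow-up with $\sigma\ge\ell$.** We use a duality argument of the kind in van der Vaart (1991). Choose $\vartheta$ in the restricted class with $b>\tau$, $\lambda\ne0$ and $\int\sigma^qdQ<M$, such that $Q$ has an atom at every rational $\sigma\ge\ell$. Let $p_\sigma$ be the density of $W\wedge\tau$ given $\sigma$, relative to Lebesgue measure plus a unit mass at $\tau$. Put $\bar p=\int p_\sigma dQ$, and let $\|\cdot\|$ be the norm of $L^2(1/\bar p)$.

Differentiating (3) shows that $p_\sigma(b-x)$ is holomorphic in $|\arg\sigma|<\pi/8$, with $|p_\sigma(b-x)|\le Ke^{-cx^2/|\sigma|^2}$ for $x>b-\tau$. Since $Q$ has unbounded support, $\bar p(b-x)\ge c_\epsilon e^{-\epsilon x^2}$ for every $\epsilon>0$. So $\sigma\mapsto p_\sigma$ is analytic from $(0,\infty)$ into $L^2(1/\bar p)$, and
$$\|p_\sigma-1_{\{\tau\}}\|=o(\sigma)\qquad(\sigma\to0).\tag{16}$$

Let $\nu$ range over signed measures of mass zero supported on finitely many rationals in $[\ell,\infty)$. Suppose that $|\int\sigma\,d\nu|\le K\|\int p_\sigma d\nu\|$ for all such $\nu$. The Hahn–Banach theorem then gives a continuous linear functional $\Lambda$ with $\Lambda p_\sigma=\sigma+\text{const}$ at these rationals. By analyticity, this holds for all $\sigma>0$, contradicting (16).

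So for any $A$ there is a $\nu$ with $\|\int p_\sigma d\nu\|\le1$ and $|\int\sigma\,d\nu|\ge A$. For large $n$, the latent law $Q+\nu/\sqrt{5n}$ is admissible. It changes the law of $W\wedge\tau$ by at most $1/(5n)$ in squared Hellinger distance, and it changes $\beta_0$ by at least $cA/\sqrt n$. Hence $\sqrt n\,\mathcal E_n\to\infty$. ∎

## Appendix D: Proof of Theorem 3

All bounds are uniform over $\mathcal N_r$. Write $e_i=e_i(\beta)$ for the true residuals, and fix $t_1\in(t,\tau)$. For small $r$, we have $P(e_i>t_1)\ge c$, and $f$ is bounded below on each compact set. Also $|y-b|f(y)\le K$, by (2).

**Step 1. The slopes.** A subgradient of $\mathcal L_n$ at $\beta'$ is
$$U_n(\beta')=\frac1{n(n-1)}\sum_{i\ne j}\delta_i(X_i-X_j)1\{e_j(\beta')\ge e_i(\beta')\}.$$
Let $U=EU_n$. A U-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms. For a VC-subgraph class, the expected supremum of such centered means is at most $Kn^{-1/2}$ times the $L^2$ norm of an envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Our kernels are a fixed bounded function times indicators of half-spaces. Thus $\sup|U_n-U|=O_P(n^{-1/2})$.

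Exchanging $(X_1,C_1)$ and $(X_2,C_2)$ shows that $U(\beta)=0$. For a vector $v$, put $z=v^\top(X_1-X_2)$. Then
$$v^\top U(\beta+v)=E\big[\delta_1|z|\,1\{e_2\text{ lies between }e_1-z\text{ and }e_1\}\big].$$
Restrict the expectation to $C_{\beta,1},C_{\beta,2}\ge-k$ and $W_1\in[-k-2,-k-1]$, for a large fixed $k$. By (C1) and the lower bound on $f$, it is at least $c|v|^2$ for small $v$. So $v^\top U_n(\beta+v)>0$ on the sphere $|v|=A/\sqrt n$, with probability close to one when $A$ is large. Convexity gives $\hat\beta-\beta=O_P(n^{-1/2})$.

**Step 2. Known slopes.** Let $r_n(x)=\#\{i:e_i\ge x\}$, and let $M_n$ be the sum of the counting-process martingales of the residuals. For $y\le\max_ie_i$, the identity of Gill (1980) states that
$$\hat F_\beta(y)-F(y)=S(y)\mathcal Z(y),\qquad\mathcal Z(y)=\int_{-\infty}^y\frac{1-\hat F_\beta(x-)}{S(x)\,r_n(x)}\,dM_n(x).\tag{17}$$
Insert the predictable factor $1\{r_n(x)\ge cn\}$ in the integrand. With probability tending to one, this changes nothing up to $t_1$. On that range we then have $d\langle\mathcal Z\rangle\le K\,dF/n$.

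Put $k(y)=\int_y^tS$ and $N(x)=\int_{-\infty}^xk\,d\mathcal Z$. Since $EW^2$ is bounded, Doob's inequality gives $E\sup_{x\le t}N(x)^2\le K/n$. For $x\le t$,
$$\int_{-\infty}^x(\hat F_\beta-F)=\int_{-\infty}^x\{1-k(x)/k(y)\}\,dN(y).$$
The integrand is monotone with values in $[0,1]$. Integration by parts gives $d(\hat F_\beta,F)\le2\sup|N|=O_P(n^{-1/2})$.

**Step 3. Estimated slopes.** Let $h=A/\sqrt n$ with $A$ large. Work on the event that $r_n(t_1)\ge cn$ and $\max_i|e_i(\hat\beta)-e_i|\le h/2$.

Kaplan–Meier weights $p_k$ depend only on the order of the observations and their censoring indicators. Pass from the order of the $e_i$ to that of the $e_i(\hat\beta)$ by adjacent exchanges, exchanging each inverted pair once. Only pairs with $|e_i-e_j|\le h$ are exchanged. For a 1-Lipschitz $\psi$ vanishing on $[t,\infty)$, we follow $\sum_kp_k\psi(e_k)$ through these exchanges.

Exchanging two failures, or two censored observations, changes no weight. Suppose that a failure $i$ immediately precedes a censored observation $j$. Let $m$ be the number at risk at $i$, and let $s_i$ be the survival product before $i$. The exchange changes $p_i$ from $s_i/m$ to $s_i/(m-1)$, and multiplies all later weights by $1-(m-1)^{-2}$. So the sum changes by
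$$\frac{s_i\psi(e_i)}{m(m-1)}-\frac1{(m-1)^2}\sum_{k\text{ later}}p_k\psi(e_k).\tag{18}$$
The reverse exchange has the opposite effect.

Every later observation has $e_k\ge e_i-h$. Thus (18) vanishes if $e_i>t+h$. Otherwise $m\ge cn$, and (18) is at most $Kn^{-2}(1+|e_i|)$ in absolute value. The total change is therefore at most $K\Sigma_n$, where
$$\Sigma_n=n^{-2}\sum_{i\ne j}(1+|W_i|)1\{|W_i-C_{\beta,j}|\le h\}.$$
We have $E\Sigma_n\le Kh$. For $W_i$ in a small fixed interval around $b_*$, this follows from (C2). Outside that interval, it follows from $(1+|y|)f(y)\le K$.

Finally, replacing $\psi(e_k)$ by $\psi(e_k(\hat\beta))$ changes the sum by at most $h$. These bounds are uniform in $\psi$. Taking $\psi(y)=(x-y)_+$ for $x\le t$ gives $d(\hat F,\hat F_\beta)=O_P(n^{-1/2})$.

The distribution $F'$ fitted by Algorithm 1 satisfies $d(F,F')\le2d(\hat F,F)+1/n$, because mixtures with finitely supported latent laws approximate $F$ in $d$. Theorem 1 now gives the remaining assertions. ∎

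## Appendix E: Proof of Theorem 4

We drop the stars and write $\bar G(y)=P(C_\beta\ge y)$. Under the additional assumptions, $\bar G$ is continuous and $f$ is bounded and continuous.

**Step 1. Reduction to linear functionals.** By Theorem 3, $\dot\Psi(\hat b,\hat a;\hat F)$ converges in probability to $\dot\Psi_0=\dot\Psi(b,a;F)$. This map is injective, by Step 2 of Appendix B. As in (8), $\Psi(b,a;\hat F)=O_P(n^{-1/2})$. Taylor expansion gives
$$(\tilde b-b,\tilde a-a)^\top=-(\dot\Psi_0^\top\dot\Psi_0)^{-1}\dot\Psi_0^\top\Psi(b,a;\hat F)+o_P(n^{-1/2}).$$
Since $\hat F\to F$ uniformly near $b$, in probability, (4) gives
$$\tilde\beta_0-\beta_0=\{1+\kappa(a)F(b)\}(\tilde b-b)+\partial_a\kappa(a)J(b)(\tilde a-a)+\kappa(a)(\hat J-J)(b)+o_P(n^{-1/2}).$$
Each leading term has the form $\int\psi\,d(\hat F-F)$. Here $\psi$ is Lipschitz, vanishes on $[t,\infty)$, and has a Lipschitz derivative on each side of $b$. It suffices to show that these integrals and $\hat\beta$ are asymptotically linear.

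**Step 2. Linearization in the slopes.** Let $g$ be continuous with $|g(y)|\le K(1+|y|)$, and let $k_0$ be bounded. Define
$$V_n(\beta')=\frac1{n(n-1)}\sum_{i\ne j}\delta_ig(e_i)k_0(X_i,O_j)1\{e_j(\beta')\ge e_i(\beta')\}.$$
With $z=v^\top(X_1-X_2)$,
$$EV_n(\beta+v)=E\Big[k_0(X_1,O_2)\int_{-\infty}^{e_2+z}g(y)f(y)1\{y\le C_{\beta,1}\}\,dy\Big].$$
The function $gf$ is bounded and continuous, and $P(e_2=C_{\beta,1})=0$. By dominated convergence, this expectation has a derivative $\dot V$ at $v=0$.

For $|v|\le A/\sqrt n$, the kernels of $V_n(\beta+v)-V_n(\beta)$ have the envelope $K(1+|W_1|)1\{|W_1-e_2|\le KA/\sqrt n\}$. Its $L^2$ norm tends to zero. The maximal inequality used in Appendix D therefore gives
$$\sup_{|v|\le A/\sqrt n}|V_n(\beta+v)-V_n(\beta)-\dot Vv|=o_P(n^{-1/2}).\tag{19}$$

For $V_n=U_n$, the derivative $\dot U$ is symmetric, and it is positive definite by Step 1 of Appendix D. Integrating (19) along segments gives, uniformly for $|v|\le A/\sqrt n$,
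$$\mathcal L_n(\beta+v)-\mathcal L_n(\beta)=v^\top U_n(\beta)+\tfrac12v^\top\dot Uv+o_P(n^{-1}).$$
Hence $\hat\beta-\beta=-\dot U^{-1}U_n(\beta)+o_P(n^{-1/2})$. This is asymptotically linear, by Hoeffding's projection.

**Step 3. The Kaplan–Meier integrals.** Put $k_\psi(y)=\int_y^t\psi'S$. By (17) and Lenglart's inequality,
$$\int\psi\,d(\hat F_\beta-F)=-\int_{-\infty}^tk_\psi\,d\mathcal Z=-\frac1n\int_{-\infty}^t\frac{k_\psi}{S\bar G}\,dM_n+o_P(n^{-1/2}).$$
The leading term is an average of independent centered variables with finite variance.

It remains to replace $\beta$ by $\hat\beta$. Fix $t_2\in(t,t_1)$. By the exchange argument of Appendix D, in every intermediate order the weights on $\{e_k\le t_2\}$ differ from the initial weights by $O_P(n^{-1/2})$ in total. Each order also agrees with the initial order, except among residuals at most $h$ apart. By (17) and the Glivenko–Cantelli theorem, uniformly over these orders and over $e_i\le t+h$,
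$$s_i=S(e_i)+o_P(1),\qquad m/n=S(e_i)\bar G(e_i)+o_P(1),$$
$$\sum_{k\text{ later}}p_k\psi(e_k)=\int_{e_i}^\infty\psi\,dF+o_P(1)(1+|e_i|).$$
So (18) equals $n^{-2}\{g(e_i)+o_P(1)(1+|e_i|)\}$, where
$$g(y)=\frac{S(y)\psi(y)-\int_y^\infty\psi\,dF}{\{S(y)\bar G(y)\}^2}\quad(y\le t),\qquad g(y)=0\quad(y>t).$$
This function is continuous and has at most linear growth. The remainders sum to $o_P(1)\Sigma_n=o_P(n^{-1/2})$. With this $g$ and $k_0(X_i,O_j)=1-\delta_j$, the total effect of the exchanges is
$$V_n(\beta)-V_n(\hat\beta)+o_P(n^{-1/2})=-\dot V(\hat\beta-\beta)+o_P(n^{-1/2}),$$
by (19).

The final weights satisfy $np_k=\delta_k/\bar G(e_k)+o_P(1)$, uniformly for $e_k\le t+h$. Moving the residuals therefore contributes
$$\sum_kp_k\{\psi(e_k(\hat\beta))-\psi(e_k)\}=-E\Big\{\frac{\delta_1\psi'(e_1)X_1^\top}{\bar G(e_1)}\Big\}(\hat\beta-\beta)+o_P(n^{-1/2}).$$
The possible corner of $\psi$ at $b$ affects only observations whose total weight is $o_P(1)$. Thus $\int\psi\,d(\hat F-F)$ is asymptotically linear. The multivariate central limit theorem and the delta method complete the proof. ∎
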